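\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Sign Control for Doubly-Intractable Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-marginal samplers for doubly-intractable posteriors use unbiased
estimates $S$ of the reciprocal of a normalizer $Z$. Estimates built from
black-box importance weights must sometimes be negative, and the excess
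$Z\,\E|S|-1$ determines how often the sampler carries a negative sign. Wei and
Murray proved that this excess is finite for a coupled estimator, provided that
the inverse weights have a finite mean. We determine how small it can be made.
We construct an estimator that uses at most $n$ weights on average and is
unbiased for every weight distribution. For weights of relative variance at most
$\sigma^2$, and $Z$ in a wide range, it has relative variance at most $v$ and
excess at most $\exp\{-(1-o(1))\sqrt{\pi nv}/\sigma\}$. The exponent is optimal,
including its constant, whenever $nv$ grows faster than $\log^2 n$. Existing
coupled and multilevel estimators have worst-case excess of order at least
$1/n$. We also characterize the exponents attainable when $\sigma$ is unknown.
\end{abstract}

\section{Introduction}

The likelihood of a Markov random field contains a normalizer $Z(\theta)$ that
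usually cannot be evaluated, which makes the posterior over $\theta$
doubly-intractable \citep{murray2006}. \citet{lyne2015} showed that an unbiased
estimate $S$ of $1/Z(\theta)$ is enough for consistent inference, even if $S$
can be negative. Some negative values are unavoidable: no algorithm turns
arbitrary nonnegative unbiased estimates of $Z$ into a nonnegative unbiased
estimate of $1/Z$ \citep[Lemma~3.1]{jacob2015}.

\citet{wei2017} obtained estimates of $1/Z$ from black-box importance weights
$W$, using the Markov chain couplings of \citet{glynn2014}. Their main
guarantee (Proposition~4) is that a backward coupled estimator has
$\E|S|<\infty$ and $\E S=1/Z$ if $W>0$ and $\E[1/W]<\infty$.
\citet{deligiannidis2026} prove that a related coupled estimator, run on large
enough batches, has finite variance if $W$ has more than two moments and some
negative moment. Another line of work truncates a geometric series
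\citep{booth2007,blanchet2015taylor,moka2019,chopin2025}, whose expansion point
must suit the unknown weight distribution. \citet{yang2022} avoid the reciprocal
with an auxiliary variable, and give heuristic tuning rules for the resulting
signs. As far as we know, the smallest sign problem compatible with a given cost
and variance has not been determined.

We answer this question for weights of bounded relative variance. Our estimator
holds back a little positive mass at each scale, and releases it only after a
long run containing no weight of that scale. We strengthen the guarantee of
\citet{wei2017} in two ways.

First, we remove its assumptions and make its conclusion quantitative. The
estimator is integrable and unbiased whenever $0<Z<\infty$, and uses at most $n$
weights on average. If $\Var W\le\sigma^2Z^2$ and $|\log Z|\le\sqrt{nv}$, then
for large $nv$ it satisfies
\[
\Var(ZS)\le v,\qquad
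Z\,\E|S|\le 1+\exp\bigl\{-(1-o(1))\sqrt{\pi nv}/\sigma\bigr\}.
\]
For the coupled estimators above, the last term is of order at least $1/n$ in
the worst case, even on a state space with two points.

Second, we show that the exponent is the best possible, and find the exact
price of not knowing $\sigma$. A single estimator can attain an exponent
$h(\sigma)\sqrt{\pi nv}$ for all $\sigma$, with $h$ nonincreasing, if and only
if $\int_0^\infty h\le1$. The display corresponds to a uniform density $h$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the precise statements.

\section{Preliminaries}

An importance sampler with unnormalized target $P^*$ and proposal $Q$ returns
independent copies of a weight $W=P^*(X)/Q(X)$, $X\sim Q$. We use nothing about
the sampler except these weights. A \emph{weight law} is any distribution on
$[0,\infty)$ with mean $Z\in(0,\infty)$; zero weights are allowed. Our
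quantitative results concern the classes
\[
\F(\sigma,R)=\{\text{weight laws with }\Var W\le\sigma^2Z^2
\text{ and }|\log Z|\le R\}.
\]
The relative variance $\Var W/Z^2$ is the $\chi^2$ divergence of the target from
the proposal. The bound $R$ will grow with the budget, and
Example~\ref{ex:scale} shows that it cannot be dropped.

An \emph{estimator} reads weights one at a time, may use auxiliary random
numbers, stops after an almost surely finite number $N$ of weights, and returns
a real number $S$. We call it \emph{unbiased} for a law if $\E|S|<\infty$ and
$\E S=1/Z$. We write $x^\pm=\max(\pm x,0)$ and $\E[X;E]=\E[X\one_E]$.

\subsection{Russian Roulette and Splitting}

For every $a>0$,
\begin{equation}\label{eq:fixed}
\frac1Z=a+(1-aZ)\,\frac1Z .
\end{equation}
Iterating this identity with a fixed $a$, and estimating each factor $1-aZ$
independently, gives the geometric series estimators cited above. Russian
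roulette ends the iteration at random and reweights the surviving terms.
Splitting instead averages several continuations \citep{carter1975}.

A Poisson number of copies does both. If $M\sim\text{Poisson}(\mu)$ and
$Y_1,Y_2,\ldots$ are independent copies of $Y$, then
$\widetilde Y=\mu^{-1}\sum_{i=1}^MY_i$ satisfies
\begin{equation}\label{eq:poisson}
\E\widetilde Y=\E Y,\qquad \E|\widetilde Y|\le\E|Y|,\qquad
\Var\widetilde Y=\E[Y^2]/\mu .
\end{equation}

\subsection{Signs in the Pseudo-Marginal Chain}
\label{sec:pm}

\begin{defn}
The negative mass of an unbiased estimator is $\nu=Z\,\E[S^-]$. Equivalently,
$Z\,\E|S|=1+2\nu$.
\end{defn}

\citet{lyne2015} run a pseudo-marginal chain \citep{andrieu2009} with $|S|$ in
place of $1/Z(\theta)$, and weight each visited state by the sign of $S$. Write
$p(\theta\mid y)$ for the posterior and $P_\theta$ for the law of $S$. The
invariant distribution of the chain is proportional to
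$p(\theta\mid y)\,Z(\theta)\,|s|\,P_\theta(\mathrm{d}s)\dd\theta$. Integrating
over $s<0$ and over all $s$ gives
\begin{equation}\label{eq:signs}
\Pr(\text{negative sign at stationarity})=\frac{\bar\nu}{1+2\bar\nu},
\qquad \bar\nu=\int\nu(\theta)\,p(\theta\mid y)\dd\theta ,
\end{equation}
whenever $\bar\nu<\infty$. This is the fraction counted in the pseudo-marginal
experiments of \citet{wei2017}.

Their Proposition~1 bounds a different quantity, the probability that a fresh
estimate is negative. That probability does not control \eqref{eq:signs},
because the chain favours estimates of large magnitude \citep[see also][]{lu2026}.
Indeed, applying Russian roulette to the negative outputs makes them as rare as
we like and leaves $\nu$ unchanged.

\section{Using a Reserve to Avoid Negative Estimates}

Suppose that the weights usually equal one, but equal a large value $t$ with
probability $\sigma^2/t^2$. The rare value lowers $1/Z$ by about $\sigma^2/t$,
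yet a run much shorter than $t^2$ is unlikely to see it. An estimator that
always stops early must compensate with a negative output when $t$ does appear.
To avoid this, we keep a mass of order $1/t$ in reserve, and release it only
after about $t^2$ weights have shown no value of that size. The variance comes
from the roulette needed to make these long runs affordable.

We first give a simple estimator that is always unbiased. We then build the
reserve, and use it in a recursion that ends in the simple estimator.

\subsection{Decreasing Steps}

The geometric series needs a small enough $a$ in \eqref{eq:fixed}. Letting $a$
decrease, as in stochastic approximation \citep{robbins1951}, removes this
requirement. Take $a_i>0$ with $a_i\to0$ and $\sum_ia_i=\infty$, and an
unbounded truncation time $N\ge0$ independent of the weights. Set
\begin{equation}\label{eq:U}
U=\sum_{k=0}^N\frac{a_{k+1}}{\Pr(N\ge k)}\prod_{i=1}^k(1-a_iW_i).
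\end{equation}

\begin{proposition}\label{prop:U}
$U$ is unbiased for every weight law. Suppose also that $a_i=e^{-L}i^{-2/3}$ for
some $L\ge0$, and $\Pr(N\ge k)=(k+1)^{-2}$. Then $\E N<1$, $U$ has finite
variance whenever $W$ does, and $\E[(ZU)^2]\le C_0e^{4\sigma^2+36L}$ on
$\F(\sigma,L)$, for an absolute constant $C_0$.
\end{proposition}

\begin{proof}
Since $\E(W-1/a_i)^+\to0$, for all large $i$ we have
\[
\E|1-a_iW|=1-a_iZ+2a_i\,\E(W-1/a_i)^+\le1-a_iZ/2 .
\]
So $\Pi_k=\prod_{i\le k}\E|1-a_iW|$ satisfies
$a_{k+1}\Pi_k\le(2/Z)(\Pi_k-\Pi_{k+1})$ for large $k$, and
$\sum_ka_{k+1}\Pi_k<\infty$. Thus $U$ is integrable and we can take expectations
term by term. With $\pi_k=\prod_{i\le k}(1-a_iZ)$, which tends to zero,
\[
\E U=\sum_{k\ge0}a_{k+1}\pi_k=\frac1Z\sum_{k\ge0}(\pi_k-\pi_{k+1})=\frac1Z .
\]

For the particular choices, $\E N=\sum_{k\ge2}k^{-2}<1$. We have
$\E(1-a_iW)^2\le\exp(-2a_iZ+a_i^2\E W^2)$, together with
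$\sum_{i\le k}i^{-2/3}\ge k^{1/3}$ and $\sum_ii^{-4/3}\le4$. Minkowski's
inequality gives
\[
\|ZU\|_2\le Ze^{-L}\exp\bigl(2e^{-2L}\E W^2\bigr)
\sum_{k\ge0}(k+1)\exp\bigl(-Ze^{-L}k^{1/3}\bigr),
\]
which is finite if $\E W^2$ is. On $\F(\sigma,L)$ we have
$e^{-2L}\le Ze^{-L}\le1$ and $e^{-2L}\E W^2\le1+\sigma^2$. Since
$e^{-y}\le9!/y^9$, the sum is at most a constant times $e^{18L}$.
\end{proof}

\subsection{The Reserve}
\label{sec:reserve}

Fix a nonincreasing function $h\colon(0,\infty)\to[0,\infty)$ with
$\int h\le1$, and a tolerance $0<\gamma\le1/100$. The construction is indexed by
an integer $u$, and we put
\[
L=u^6,\qquad \Lambda=1/(1-5\gamma).
\]
Until the end of the proof of Theorem~\ref{thm:upper}, statements hold for all
$u$ above a threshold depending only on $\gamma$ and $h$. The symbols $O$ and
$o$ refer to $u\to\infty$, with bounds that also depend only on $\gamma$ and
$h$. A quantity is \emph{negligible} if it is $O(e^{-KL})$ for every fixed $K$.
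Every step of the construction uses fresh, independent draws.

We work with copies of a nonnegative variable $X$, which will later be a
rescaled weight. Let
\[
\kappa=\gamma^{-4/\gamma},\qquad t_j=u^{7/2}\kappa^j,\qquad
y_j=\frac{j\log\kappa}{L},\qquad J=\min\{j\ge0:y_j\ge h(\gamma)\}.
\]
Then $t_j=t_0e^{y_jL}$, $J=O(L)$ and $t_J\le e^{O(L)}$. For $0\le j<J$,
\emph{block} $j$ is the interval $(t_j,t_{j+1}]$. Its unknown probability, mean
and rescaled probability are
\[
q_j=\Pr(t_j<X\le t_{j+1}),\qquad m_j=\E[X;\,t_j<X\le t_{j+1}],\qquad
r_j=t_j^2q_j .
\]
The size of its reserve is set by the known constants
\[
\sigma_j=\sup\{\sigma\le1/\gamma:h(\sigma)>y_j\}\in[\gamma,1/\gamma],\qquad
\rho_j=(1+\gamma)\sigma_j,\qquad c_j=\frac{\rho_j}{1-3\gamma}.
\]

We spread the reserve over run lengths $st_j^2$ using
$g(s)=s^{-3/2}/(2\sqrt\pi)$. The reason is the classical identity
\begin{equation}\label{eq:sqrt}
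\int_0^\infty(1-e^{-sr})\,g(s)\dd s=\sqrt r,\qquad r\ge0,
\end{equation}
which will also give the lower bound. Restrict $s$ to
$I=[s_-,s_+]=[\gamma^4,\kappa^2/\gamma^4]$, and define
\[
\varphi(r)=\int_I(1-e^{-sr})\,g(s)\dd s,\qquad G=\int_Ig(s)\dd s,\qquad
\ell=\int_I\frac{\mathrm{d}s}{s}=2(1+\gamma)\log\kappa .
\]
The length of the set $\{h>y\}$ is nonincreasing in $y$, has integral
$\int h\le1$, and is at least $\sigma_j$ at $y=y_j$. Hence
$\sum_j\sigma_j\le1/\gamma+L/\log\kappa$. Since
$(1+\gamma)^2/(1-3\gamma)\le\Lambda$,
\begin{equation}\label{eq:budget}
\sum_{j<J}c_j\ell\le2\Lambda L+O(1).
\end{equation}

For $\sigma\in[\gamma,1/\gamma]$, call $X$ \emph{$\sigma$-regular} if $\E X\le1$
and $\Var X\le\sigma^2$. In that case $X\le(1+\gamma)(X-\E X)$ on $\{X>t_0\}$,
so
\begin{equation}\label{eq:tail}
\sum_{j<J}r_j\le\E[X^2;X>t_0]\le(1+\gamma)^2\sigma^2=O(1).
\end{equation}
Call block $j$ \emph{covered} if $t_jm_j\le(1-\gamma)c_j\varphi(r_j)$.

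\begin{lemma}\label{lem:cover}
Let $X$ be $\sigma$-regular. If block $j$ is not covered, then
$t_j\ge t_0e^{h(\sigma)L}$ and $r_j>r_*$, where $r_*=\gamma^2/\kappa^2$.
\end{lemma}

\begin{proof}
Bound $1-e^{-sr}$ by $sr$ for $s<s_-$ and by one for $s>s_+$. Then
\eqref{eq:sqrt} gives $\sqrt r-\varphi(r)\le\gamma^2(r+1/\kappa)/\sqrt\pi$. As
$\gamma\le\rho_j\le(1+\gamma)/\gamma$, this is at most $2\gamma\sqrt r$ for
$\rho_j^2/\kappa^2\le r\le\rho_j^2$. For $r\le\rho_j^2/\kappa^2$, concavity and
$\varphi(0)=0$ then give $\varphi(r)\ge(1-2\gamma)\kappa r/\rho_j$. Because
$(1-\gamma)(1-2\gamma)\ge1-3\gamma$,
\begin{equation}\label{eq:cover}
(1-\gamma)c_j\varphi(r)\ge\min(\rho_j\sqrt r,\ \kappa r),\qquad
0\le r\le\rho_j^2 .
\end{equation}
We always have $t_jm_j\le\kappa r_j$. If $r_j\le r_*$, then
$r_j\le\rho_j^2/\kappa^2$, the minimum in \eqref{eq:cover} is $\kappa r_j$, and
the block is covered. If $t_j<t_0e^{h(\sigma)L}$, then $y_j<h(\sigma)$, so
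$\sigma_j\ge\sigma$. Now \eqref{eq:tail} gives $r_j\le\rho_j^2$ and, by
Cauchy--Schwarz, $t_jm_j\le\rho_j\sqrt{r_j}$. The block is again covered.
\end{proof}

The reserve for block $j$ is a single-term roulette estimator, with the
square-root allocation of \citet{rhee2015}. Let
\[
p_j(s)=\frac{c_ju^5}{t_j^2s^2},\qquad s\in I .
\]
Its total mass is $O(u^5/t_j^2)=O(u^{-2})$. With probability $1-\int_Ip_j$, skip
the block and set $A_j=0$. Otherwise draw $s$ with density proportional to
$p_j$, draw $\lceil st_j^2\rceil$ copies of $X$, and set
\[
A_j=\frac{c_j\,g(s)}{t_j\,p_j(s)}\,
\one\{\text{no copy falls in block }j\}\ \ge0 .
\]
For every law of $X$,
\begin{equation}\label{eq:Amean}
\E A_j=\frac{c_jG-\psi_j}{t_j},\qquad
\psi_j=c_j\int_I\Bigl(1-(1-q_j)^{\lceil st_j^2\rceil}\Bigr)g(s)\dd s
\ \ge c_j\varphi(r_j).
\end{equation}
Integrating $c_j^2g^2/(t_j^2p_j)$ and $(st_j^2+1)p_j$ over $I$ gives
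\begin{equation}\label{eq:Acost}
\E[A_j^2]\le\frac{c_j\ell}{4\pi u^5},\qquad
\E[\text{draws used by }A_j]\le c_j\ell u^5+O(u^5/t_j^2).
\end{equation}

\subsection{Correcting the Reserve}

We want each block to contribute a known constant minus $m_j$. By
\eqref{eq:Amean}, it remains to estimate $\psi_j-t_jm_j$, which is nonnegative
for a covered block. Draw $b_j=\lceil s_+t_j^2\rceil$ copies of $X$, let $\tau$
be the index of the first one in block $j$ (infinite if there is none), and set
\[
\xi=c_j\int_I\one\{\tau\le\lceil st_j^2\rceil\}\,g(s)\dd s
-\frac{t_j}{b_j}\sum_{i=1}^{b_j}X_i\one\{t_j<X_i\le t_{j+1}\}.
\]
For every law of $X$,
\begin{equation}\label{eq:xi}
\E\xi=\psi_j-t_jm_j,\qquad \E[\xi^-]\le t_jm_j,\qquad |\xi|=O(t_j^2).
\end{equation}

\begin{lemma}\label{lem:xi}
Let $X$ be $\sigma$-regular. Then $\E[\xi^2]=O(r_j)$. There is a constant
$\lambda>0$, depending only on $\gamma$, such that $\E e^{-\lambda\xi}\le1$ for
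every covered block.
\end{lemma}

\begin{proof}
The constants $C_1,C_2,C_3$ in this proof are positive and depend only on
$\gamma$. Let $K$ count the draws in the block. It is binomial with mean at most
$(s_++1)r_j$, and $|\xi|\le(c_jG+\kappa/s_+)K\le C_1K$. For $y\ge0$ we have
$y^2e^y\le2(e^{2y}-1)$. Therefore
\[
\E[\xi^2e^{|\xi|}]\le2\bigl(\E e^{2C_1K}-1\bigr)
\le2\bigl(\exp\{(s_++1)r_je^{2C_1}\}-1\bigr)\le C_2r_j ,
\]
since $r_j\le4/\gamma^2$ by \eqref{eq:tail}. For a covered block,
\eqref{eq:Amean} and concavity of $\varphi$ on $[0,4/\gamma^2]$ give
$\E\xi\ge\gamma c_j\varphi(r_j)\ge C_3r_j$. With $\lambda=\min(1,C_3/C_2)$,
\[
\E e^{-\lambda\xi}\le1-\lambda\E\xi+\lambda^2\E[\xi^2e^{|\xi|}]\le1 .\qedhere
\]
\end{proof}

A long average of copies of $\xi$, plus a small margin, is very rarely negative
for a covered block. It is too expensive to use in every block, so we choose
between two estimators. Write $\bar\xi_k$ for an average of $k$ independent
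copies of $\xi$. Let $H_0,H_1,\ldots$ be independent copies of
$H=u^{-3}+\bar\xi_{u^4}$, and let $\chi\sim\text{Bernoulli}(u^{-18})$. Define
\[
D^{\rm long}=u^{-3}+u^{-12}+\bar\xi_{u^{10}},\qquad
D^{\rm short}=H_0^++\chi\Bigl(u^6-\sum_{i=1}^{u^{18}}H_i^-\Bigr),
\]
where the last sum is computed only if $\chi=1$. Both have mean
$u^{-3}+u^{-12}+\E\xi$. On average they use $u^{10}$ and $2u^4$ copies of $\xi$
respectively.

The short version can have a large variance if the block is not covered, so a
pilot run looks for that case. For each $i\le j$, draw $\lceil u^4t_i^2\rceil$
copies of $X$. Set $F_i=1$ if at least $u^4r_*/2$ of them fall in block $i$, and
$F_i=0$ otherwise. Let
\[
D_j=\begin{cases}
D^{\rm long}&\text{if }F_j=1\text{ and }F_0+\dots+F_j\le\sqrt u,\\
D^{\rm short}&\text{otherwise.}
\end{cases}
\]
With probability $t_j^{-2}$, run this whole procedure, including its pilot, and
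set $B_j=t_jD_j$. Otherwise skip it and set $B_j=0$. Finally put
\begin{equation}\label{eq:T}
T=\sum_{j<J}(A_j+B_j),\qquad
\eta=\sum_{j<J}\frac{c_jG+u^{-3}+u^{-12}}{t_j}=o(1).
\end{equation}
The constant $\eta$ is known. Let $\A$ be the event that at least one of the
$2J$ terms of $T$ is not skipped. Outside $\A$ we have $T=0$.

\begin{lemma}\label{lem:T}
For every law of $X$,
\[
\E T=\eta-\E[X;\,t_0<X\le t_J],\qquad |T|\le e^{O(L)},\qquad
\Pr(\A)=O(u^{-2}),
\]
and $T$ uses at most $(2\Lambda+o(1))u^{11}$ draws on average. If $X$ is
$\sigma$-regular, then also
\[
\Var T\le\Bigl(\frac{\Lambda}{2\pi}+o(1)\Bigr)u,\qquad
\E[T^-]=o\bigl(e^{-h(\sigma)L}\bigr).
\]
\end{lemma}

\begin{proof}
The pilot is independent of both versions of $D_j$, so
$\E B_j=(u^{-3}+u^{-12}+\psi_j)/t_j-m_j$. Adding \eqref{eq:Amean} gives $\E T$.
The bounds $A_j=O(t_j)$ and $|B_j|=O(u^{18}t_j^3)$ give $|T|\le e^{O(L)}$, and
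$\Pr(\A)\le\sum_jO(u^5/t_j^2)=O(u^{-2})$.

\emph{Cost.} By \eqref{eq:budget} and \eqref{eq:Acost}, the $A_j$ use at most
$(2\Lambda+o(1))u^{11}$ draws on average. Let $\alpha_j$ be the probability that
the pilot for block $j$ selects the long version. These probabilities can all be
computed from one independent sequence $F_0,\ldots,F_{J-1}$, in which at most
$\sqrt u$ indices meet the selection rule. Hence $\sum_j\alpha_j\le\sqrt u$ for
every law. The pilot for block $j$ uses $O(u^4t_j^2)$ draws, as the $t_i$ grow
geometrically. The expected cost of all the $B_j$ is therefore
$\sum_jO(u^4+\alpha_ju^{10})=O(u^{21/2})$.

From now on $X$ is $\sigma$-regular. Lemma~\ref{lem:xi} and Jensen's inequality
give
\begin{equation}\label{eq:D2}
\E[(D^{\rm long})^2]=O(u^{-6}+r_j),\qquad
\E[(D^{\rm short})^2]=O\bigl(u^{-6}+r_j+u^{18}\,\E[(H^-)^2]\bigr).
\end{equation}

\emph{Covered blocks.} Lemma~\ref{lem:xi} gives
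$\E e^{-\lambda u^4H}\le e^{-\lambda u}$. Using $(y^-)^2\le2e^{-y}$ and
$e^{y^-}\le1+e^{-y}$, we obtain
\[
\E[(H^-)^2]=O(e^{-\lambda u}),\qquad
\E e^{\lambda u^4H^-}\le1+e^{-\lambda u}.
\]
In particular $\E[D_j^2]=O(u^{-6}+r_j)$. Since $y^-\le e^{-ky}/k$ for all $k>0$,
and $H_0^+\ge0$,
\[
\E[(D^{\rm long})^-]\le\frac{e^{-\lambda u^7}}{\lambda u^{10}},\qquad
\E[(D^{\rm short})^-]\le
\frac{e^{-\lambda u^{10}}(1+e^{-\lambda u})^{u^{18}}}{\lambda u^4}.
\]
Both bounds are negligible, because $L=u^6$ and $u^{18}e^{-\lambda u}\to0$.

\emph{Uncovered blocks.} Here $r_j>r_*$ by Lemma~\ref{lem:cover}, so the
Chernoff bound gives $\Pr(F_j=0)\le e^{-u^4r_*/8}$. Markov's inequality gives
$\Pr(F_i=1)\le4r_i/r_*$ for each $i$. By independence and \eqref{eq:tail},
$\E\exp(\sum_iF_i)=O(1)$. It follows that $1-\alpha_j=O(e^{-\sqrt u})$. As
$\E[(H^-)^2]=O(1)$, \eqref{eq:D2} again yields $\E[D_j^2]=O(u^{-6}+r_j)$. For
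either version, convexity of $y\mapsto y^-$ and \eqref{eq:xi} bound the expected
negative part by $\E[\xi^-]\le t_jm_j$.

\emph{Summing over blocks.} We have $\E[B_j^2]=\E[D_j^2]$, so
$\sum_j\E[B_j^2]=O(1)$ by \eqref{eq:tail} and $J=O(u^6)$. The terms of $T$ are
independent, and \eqref{eq:budget} and \eqref{eq:Acost} now give the variance
bound. Next, $A_j\ge0$ and $\E[B_j^-]=\E[D_j^-]/t_j$. Up to a negligible term,
$\E[T^-]$ is thus at most the sum of $m_j$ over the uncovered blocks. By
Lemma~\ref{lem:cover} this sum is at most
\begin{equation}\label{eq:far}
\E\bigl[X;\,X>t_0e^{h(\sigma)L}\bigr]\le
\frac{1+\sigma^2}{t_0}\,e^{-h(\sigma)L}=o\bigl(e^{-h(\sigma)L}\bigr).
\end{equation}
Negligible terms are also $o(e^{-h(\sigma)L})$, since $h(\sigma)\le h(\gamma)$.
\end{proof}

\subsection{Branching}

We now use $T$ to estimate the factor $1-aZ$ in \eqref{eq:fixed}. The scale $a$
comes from a median of means \citep{nemirovsky1983}. The remaining factor $1/Z$
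is estimated recursively, with roulette when $T$ is skipped and splitting when
it is not. Algorithm~\ref{alg:reserve} gives the details. Its depth is finite,
so a poor choice of $a$ cannot introduce bias.

\begin{algorithm}[ht]
\caption{Reserve Estimator $S_d$ of depth $d$}
\label{alg:reserve}
\begin{algorithmic}[1]
\STATE If $d=0$, return $U$ from \eqref{eq:U}, with the particular choices in
Proposition~\ref{prop:U}.
\STATE Let $\hat z$ be the median of $2u^7+1$ averages of $u$ weights each.
\STATE Set $a=\min\{(1-2\gamma)/\hat z,\ e^L\}$, with $a=e^L$ if $\hat z=0$.
\STATE Using copies of $X=aW$, compute $T$ from \eqref{eq:T} and, independently,
\[
V_0=1-\eta-u^{-10}\sum_{i=1}^{u^{10}}X_i\one\{X_i\notin(t_0,t_J]\}.
\]
\STATE Set $V=V_0+T$. Set $\mu=u^{3/2}$ if $\A$ occurred, and $\mu=\gamma$
otherwise.
\STATE Draw $M\sim\text{Poisson}(\mu)$ and independent copies
$S_{d-1}^{(1)},\ldots,S_{d-1}^{(M)}$ of $S_{d-1}$.
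\STATE Return $S_d=a+(V/\mu)\sum_{i=1}^MS_{d-1}^{(i)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:V}
For every weight law, $V$ is integrable, $\E[V\mid a]=1-aZ$ and
$\E\mu\le2\gamma$. Lines 2--5 use at most $(2\Lambda+o(1))u^{11}$ weights on
average. For a law in $\F(\sigma,L)$ with $\sigma\in[\gamma,1/\gamma]$, also
\begin{gather*}
\E[\Var(V\mid a)]\le\Bigl(\frac\Lambda{2\pi}+o(1)\Bigr)u,\qquad
\E[V^2/\mu]\le10\gamma,\\
\E[V^-]=o\bigl(e^{-h(\sigma)L}\bigr),\qquad \E|V|\le1/2 .
\end{gather*}
\end{lemma}

\begin{proof}
The claims for every law follow from $a\le e^L$ and Lemma~\ref{lem:T}, applied
conditionally on $a$. In particular $\E\mu\le\gamma+O(u^{-1/2})$, and $\hat z$
and $V_0$ together use $O(u^{10})$ weights.

Take a law in $\F(\sigma,L)$. By Chebyshev's inequality, each average in line~2
is within $\gamma Z$ of $Z$ with probability at least $3/4$. By Hoeffding's
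inequality, so is $\hat z$, except with probability at most $e^{-u^7/4}$. When
it is, the cap $e^L\ge1/Z$ is inactive and
\begin{equation}\label{eq:good}
1-3\gamma\le aZ\le1-\gamma .
\end{equation}
For any value of $a$ we have $aZ\le e^{2L}$, so the conditional second moments
of $V_0$ and $V$ are at most $e^{O(L)}$. Since $\mu\ge\gamma$, the failure of
\eqref{eq:good} makes a negligible contribution to each expectation in the
lemma.

Condition on a value of $a$ satisfying \eqref{eq:good}. Then $X$ is
$\sigma$-regular. The variance of $V_0$ is $o(1)$, so Lemma~\ref{lem:T} gives
the first bound, and also $\E[V^2]=O(u)$. The mean of $V_0$ is $1-aZ+o(1)$,
because $\eta$ and $\E[X;X>t_0]$ are $o(1)$. Hence
$\E[V_0^2]\le9\gamma^2+o(1)$. As $V=V_0$ outside $\A$,
\[
\E[V^2/\mu]\le\E[V_0^2]/\gamma+u^{-3/2}\,\E[V^2]\le9\gamma+o(1).
\]

For the negative part, write $V_0=(1-\eta-Y)-Y'$, where $Y$ is the average of
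$X_i\one\{X_i\le t_0\}$ and $Y'$ is the average of $X_i\one\{X_i>t_J\}$. Since
$t_J\ge t_0e^{h(\sigma)L}$, \eqref{eq:far} bounds $\E Y'$. Since
$\E Y\le1-\gamma$ and $\eta\le\gamma/2$, Bernstein's inequality gives
\[
\E[(1-\eta-Y)^-]\le t_0\Pr(Y-\E Y>\gamma/2)
\le t_0\exp\Bigl\{-\frac{u^{10}\gamma^2/4}{2(1+\sigma^2)+t_0\gamma/3}\Bigr\}.
\]
The exponent has order $u^{13/2}$, so this is negligible. The bound on $\E[V^-]$
follows from $V^-\le V_0^-+T^-$ and Lemma~\ref{lem:T}. Finally,
$\E|V|=\E V+2\E[V^-]\le3\gamma+o(1)$.
\end{proof}

\section{Unbiasedness and Optimal Negative Mass}

We can now state the main guarantee. The user chooses a budget $n$, a relative
variance $v$ and the function $h$. The estimator depends on nothing else.

\begin{theorem}\label{thm:upper}
Let $h\colon(0,\infty)\to[0,\infty)$ be nonincreasing with
$\int_0^\infty h\le1$. There are estimators $S=S_{n,v}$, for $n,v>0$, with the
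following properties.
\begin{enumerate}
\item[(a)] For every weight law, $\E N\le n$, $\E|S|<\infty$ and $\E S=1/Z$. The
variance of $S$ is finite whenever that of $W$ is.
\item[(b)] Let $\sigma>0$ and $0<\delta<1$. If $nv$ exceeds a threshold
depending only on $h$, $\sigma$ and $\delta$, then every law in
$\F(\sigma,\sqrt{nv})$ has
\[
\Var(ZS)\le v,\qquad
\nu\le\exp\bigl\{-(1-\delta)\,h(\sigma)\sqrt{\pi nv}\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\gamma$ and consider Algorithm~\ref{alg:reserve} under any weight law.
$S_0$ is unbiased by Proposition~\ref{prop:U}. If $S_{d-1}$ is unbiased, then
\eqref{eq:poisson} and Lemma~\ref{lem:V} give
\begin{equation}\label{eq:L1}
\E|S_d|\le\E a+\E|V|\;\E|S_{d-1}|<\infty,\qquad
\E S_d=\E a+\frac{\E V}{Z}=\frac1Z .
\end{equation}
Let $n_d$, $w_d$ and $\nu_d$ be the expected cost of $S_d$, the second moment of
$ZS_d$, and the negative mass of $S_d$. Then
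\begin{align}
n_d&\le(2\Lambda+o(1))u^{11}+2\gamma\,n_{d-1},\label{eq:recn}\\
w_d&=1+\E[\Var(V\mid a)]+\E[V^2/\mu]\,w_{d-1},\label{eq:recw}\\
\nu_d&\le\E[V^-]+\E|V|\;\nu_{d-1}.\label{eq:recnu}
\end{align}
For \eqref{eq:recw}, condition on $(a,V,\mu)$. By \eqref{eq:poisson}, $ZS_d$ has
conditional mean $aZ+V$ and conditional variance $w_{d-1}V^2/\mu$, and we know
that $\E[aZ+V\mid a]=1$. For \eqref{eq:recnu}, multiply the inequality in
\eqref{eq:L1} by $Z$ and use $Z\,\E a=1-\E V$. If $W$ has finite variance, then
so do $V$ and $U$, and every $w_d$ is finite.

Take $d=u^7$. Since $n_0<1$ and $\Lambda/(1-2\gamma)\le1/(1-7\gamma)$, every law
has
\[
n_d\le n_*:=\frac{2u^{11}}{1-8\gamma}.
\]
On $\F(\sigma,L)$ with $\sigma\in[\gamma,1/\gamma]$, Proposition~\ref{prop:U}
bounds $w_0$ and $\nu_0$ by $e^{O(L)}$. By Lemma~\ref{lem:V}, their
contributions to $w_d$ and $\nu_d$ are multiplied by at most $2^{-d}$, and so
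are negligible. Summing the geometric series in \eqref{eq:recw} and
\eqref{eq:recnu}, and using $\Lambda/(1-10\gamma)\le1/(1-15\gamma)$, gives
\[
w_d\le w_*:=\frac{u}{2\pi(1-16\gamma)},\qquad \nu_d\le e^{-h(\sigma)L}.
\]

Now let $u$ be the largest integer with $L=u^6\le(1-16\gamma)\sqrt{\pi nv}$.
Then $n_*w_*\le nv$. For large $nv$ we also have
$L\ge(1-17\gamma)\sqrt{\pi nv}\ge\sqrt{nv}$. Let $S$ be the Poisson average
\eqref{eq:poisson} of copies of $S_d$, with rate $n/n_*$. It satisfies (a). On
$\F(\sigma,\sqrt{nv})$ with $\sigma\in[\gamma,1/\gamma]$, it has
\[
\Var(ZS)\le n_*w_*/n\le v,\qquad
\nu\le\nu_d\le\exp\bigl\{-(1-17\gamma)h(\sigma)\sqrt{\pi nv}\bigr\}.
\]

It remains to let $\gamma$ shrink. For each integer $k\ge100$, the argument
applies with $\gamma=1/k$ once $nv\ge x_k$, where $x_k$ depends only on $k$ and
$h$. We may take $x_k$ increasing to infinity. Given $n$ and $v$, use the
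largest $k$ with $x_k\le nv$. If there is none, use the Poisson average, with
rate $n$, of the particular estimator in Proposition~\ref{prop:U} with $L=0$;
this satisfies (a). For given $\sigma$ and $\delta$, all large $nv$ have
$\sigma\in[\gamma,1/\gamma]$ and $17\gamma\le\delta$, which proves (b).
\end{proof}

\subsection{A Matching Lower Bound}

The lower bound applies to every estimator, however it decides to stop. It
starts from the idea behind the impossibility theorem of \citet{jacob2015}: a
rare large value changes the mean while leaving most runs unchanged. We quantify
this effect at each scale, and then integrate over scales.

Let $\T(\sigma)$ be the set of laws in $\F(\sigma,1)$ with at most two atoms.
For an estimator that is unbiased on $\T(\sigma)$, let $\varepsilon(\sigma)$ be
the supremum of $\nu$ over $\T(\sigma)$. Write $\E_1$ for expectation when every
weight equals one. We constrain the cost and variance only in that case:
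\begin{equation}\label{eq:constraint}
\E_1N\le n,\qquad \E_1[(S-1)^2]\le v .
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose that an estimator is unbiased on $\T(\sigma)$ and $\E_1N\le n$. Then for
all $x>0$,
\begin{equation}\label{eq:f}
f(x):=\E_1\bigl[|S-1|\,(1-e^{-xN})\bigr]
\ge\sigma\sqrt x-\varepsilon(\sigma)-(n+\sigma^2)x .
\end{equation}
\end{lemma}

\begin{proof}
The right side is negative if $\sigma\sqrt x>1$, so assume $\sigma\sqrt x\le1$.
Let $W=1$ with probability $e^{-x}$, and $W=1+\sigma\sqrt x/(1-e^{-x})$
otherwise. Then $Z=1+\sigma\sqrt x\in[1,2]$ and
$\Var W=\sigma^2x/(e^x-1)\le\sigma^2$, so this law is in $\T(\sigma)$.

Fix the auxiliary random numbers, and let $(N,S)$ be the result of the run on
constant weights. Under the new law, the first $N$ weights all equal one with
probability $e^{-xN}$, and the output is then the same. The expected positive
part under the new law is $(1+\nu)/Z$, so
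\[
\frac{1+\varepsilon(\sigma)}{1+\sigma\sqrt x}\ge\E_1[S^+e^{-xN}]
\ge\E_1\bigl[S-(1+|S-1|)(1-e^{-xN})\bigr]\ge1-nx-f(x).
\]
The left side is at most $\varepsilon(\sigma)+1-\sigma\sqrt x+\sigma^2x$.
\end{proof}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Every estimator that is unbiased on $\T(\sigma)$ and satisfies
\eqref{eq:constraint} has
\[
\varepsilon(\sigma)\ge\frac{\sigma^2}{e^2(n+\sigma^2)}
\exp\bigl\{-\sqrt{\pi nv}/\sigma\bigr\}.
\]
\item[(b)] Take a sequence of estimators, unbiased on every $\T(\sigma)$, that
satisfy \eqref{eq:constraint} with $\sqrt{nv}/\log(2+n)\to\infty$. Let $h\ge0$
be measurable. Suppose that for each $\sigma>0$ and $0<\delta<1$, eventually
$\varepsilon(\sigma)\le\exp\{-(1-\delta)h(\sigma)\sqrt{\pi nv}\}$. Then
$\int_0^\infty h\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Gamma=\sqrt{\pi nv}$. By Tonelli's theorem, \eqref{eq:sqrt} and
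Cauchy--Schwarz,
\begin{equation}\label{eq:fint}
\int_0^\infty f(x)\,x^{-3/2}\dd x
=2\sqrt\pi\;\E_1\bigl[|S-1|\sqrt N\bigr]\le2\Gamma .
\end{equation}

For (a), we may assume $\varepsilon(\sigma)<\sigma^2/(n+\sigma^2)$. Take any
$\epsilon$ strictly between these two numbers. Multiply \eqref{eq:f} by
$x^{-3/2}$ and integrate over
$\epsilon/\sigma\le\sqrt x\le\sigma/(n+\sigma^2)$. Each of the two subtracted
terms integrates to at most $2\sigma$, so
\[
2\Gamma\ge2\sigma\log\frac{\sigma^2}{(n+\sigma^2)\epsilon}-4\sigma .
\]
Rearrange and let $\epsilon$ decrease to $\varepsilon(\sigma)$.

For (b), substitute $x=e^{-2y\Gamma}$ in \eqref{eq:fint} to get
$\int_0^\infty e^{y\Gamma}f(e^{-2y\Gamma})\dd y\le1$. Fix $y>0$ and any $\sigma$
with $h(\sigma)>y$. Along the sequence, \eqref{eq:f} gives
\[
e^{y\Gamma}f(e^{-2y\Gamma})\ge
\sigma-\varepsilon(\sigma)e^{y\Gamma}-(n+\sigma^2)e^{-y\Gamma}
\longrightarrow\sigma .
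\]
The lower limit of the nonnegative integrand is thus at least every element of
$\{\sigma>0:h(\sigma)>y\}$, and hence at least the Lebesgue measure of that set.
These measures integrate over $y$ to $\int h$, so Fatou's lemma gives
$\int h\le1$.
\end{proof}

Part (a) also sharpens the impossibility result of \citet{jacob2015} for
estimators of finite cost and variance. They cannot be nonnegative even when a
bound on the relative variance of the weights is known.

\subsection{Comparison To Existing Estimators}

Most debiasing schemes add corrections to the reciprocal of an average weight,
and the corrections vanish when all the weights agree. This natural property
forces a much larger negative mass.

\begin{proposition}\label{prop:old}
Every estimator that is unbiased on $\T(\sigma)$ and has $\E_1N\le n$ satisfies
\[
\varepsilon(\sigma)\ge
\frac{\sigma^2}{4\bigl(n+\sigma^2+\E_1[N\,|S-1|]\bigr)} .
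\]
\end{proposition}

\begin{proof}
Let $K=n+\sigma^2+\E_1[N|S-1|]$, which we may assume finite. Since
$f(x)\le x\,\E_1[N|S-1|]$, Lemma~\ref{lem:lower} gives
$\varepsilon(\sigma)\ge\sigma\sqrt x-Kx$. Take $\sqrt x=\sigma/(2K)$.
\end{proof}

Both coupled estimators of \citet{wei2017} return $S=1$ when all weights equal
one, for any burn-in, batch size and truncation law. The same is true of the
coupled estimator of \citet{deligiannidis2026}, of the multilevel estimator of
\citet{blanchet2015mlmc} applied to the reciprocal, and of averages of any of
these. If such an estimator is unbiased on $\T(\sigma)$, its worst-case negative
mass is at least $\sigma^2/(4(n+\sigma^2))$.

Series estimators with geometric truncation \citep{moka2019,chopin2025} need not
be exact on constant weights. However, whenever $\E_1[N^2]=O(n^2)$ and $v$ is
bounded, Cauchy--Schwarz and Proposition~\ref{prop:old} again give a lower bound
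of order $1/n$. At a fixed variance, the rate in Theorem~\ref{thm:upper}
therefore requires both random output on constant weights and occasional very
long runs.

\section{Demonstrations}

We illustrate the theorems with three examples. In the first two, the limit is
any in which $\sqrt{nv}/\log(2+n)\to\infty$. This includes $n\to\infty$ with $v$
fixed, and with $v=n^{-\beta}$ for any $0<\beta<1$.

\begin{example}[Known variance bound]
Fix $\sigma_0>0$ and let $1\le R\le\sqrt{nv}$. Among estimators that are
unbiased with $\E N\le n$ and $\Var(ZS)\le v$ throughout $\F(\sigma_0,R)$,
\[
\inf_S\ \sup_{\F(\sigma_0,R)}\nu
=\exp\bigl\{-(1+o(1))\sqrt{\pi nv}/\sigma_0\bigr\}.
\]
\end{example}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $h=\sigma_0^{-1}\one_{(0,\sigma_0]}$, and
Theorem~\ref{thm:lower}(a).
\end{proof}

The estimator attaining this rate remains unbiased, with expected cost at most
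$n$, if the assumed bounds are wrong.

\begin{example}[Unknown variance bound]
Take $h(\sigma)=(1+\sigma)^{-2}$ in Theorem~\ref{thm:upper}. Suppose that the
weight law at every $\theta$ lies in $\F(\sigma,R)$, for some fixed but unknown
$\sigma$ and $R$. Then the stationary fraction of negative signs in the
pseudo-marginal chain is at most
$\exp\{-(1-o(1))\sqrt{\pi nv}/(1+\sigma)^2\}$.
\end{example}

\begin{proof}
Eventually $R\le\sqrt{nv}$, and the bound on $\nu(\theta)$ in
Theorem~\ref{thm:upper} is uniform in $\theta$. Apply \eqref{eq:signs}.
\end{proof}

Some loss relative to the first example is necessary. The classes $\T(\sigma)$
are nested, so the optimal exponent at $\sigma_0$ already accounts for
$\int_0^{\sigma_0}h=1$. By Theorem~\ref{thm:lower}(b), it leaves no positive
value of $h$ available at any larger $\sigma$.

\begin{example}[The scale must be restricted]\label{ex:scale}
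Suppose that an estimator is unbiased for every weight law, and has $\E N\le n$
and $\Var(ZS)\le v$ for every constant weight $z\in(0,1)$. Then for every
$\sigma>0$, its negative mass is unbounded over laws with
$\Var W\le\sigma^2Z^2$.
\end{example}

\begin{proof}
Let $k=4n(1+v)$. For constant weight $z$, the Cauchy--Schwarz and Markov
inequalities give $\E[zS^+;N>k]\le\sqrt{(1+v)n/k}=1/2$. Hence
$\E[S^+;N\le k]\ge1/(2z)$. Now let $W=1$ with probability $q=1/(1+\sigma^2)$,
and $W=z$ otherwise. Then $Z\ge q$ and $\Var W\le q(1-q)\le\sigma^2Z^2$. The
coupling in Lemma~\ref{lem:lower} gives $1+\nu\ge q(1-q)^k/(2z)$, which diverges
as $z\to0$.
\end{proof}

\section{Discussion}

Unbiased, integrable estimates of $1/Z$ need no assumption on the weights beyond
a finite positive mean. Under a bound on their relative variance, the negative
mass can be made exponentially small in $\sqrt{nv}$, where coupled estimators
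leave a worst-case mass of order at least $1/n$. The upper and lower bounds meet
because both come from identity \eqref{eq:sqrt}, which describes how positive
mass must be spread over run lengths.

These are worst-case, asymptotic results, with cost measured in importance
weights. The thresholds in our proof are very large, and we have not tested the
estimator or claimed an advantage at practical budgets. With more information,
such as an upper bound on the weights, negative values can be avoided entirely
\citep{jacob2015,moka2019}. Our lower bound also does not cover samplers that
avoid estimating $1/Z$.

Two questions remain. When $nv=O(\log^2n)$, the prefactor in
Theorem~\ref{thm:lower}(a) matters and our bounds no longer match. It would also
be useful to know whether a simpler reserve, added to a coupled estimator,
improves its signs at moderate cost.

\end{document}
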